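\documentclass[11pt]{article}\textwidth 160mm\textheight 235mm
\usepackage{amssymb,amsmath,amsthm}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\ox{\bar{x}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\tto{\rightrightarrows}
\def\gph{\mbox{\rm gph}\,}
\def\dom{\mbox{\rm dom}\,}
\def\h{\hfill\triangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\begin{document}
\begin{center}
{\bf HIGHER-ORDER METRIC SUBREGULARITY AND\\ FINITE-TIME CONVERGENCE OF MONOTONE FLOWS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} This paper studies how metric subregularity of order $q>1$ of a maximal monotone mapping $F$ governs the trajectories of $\dot x\in-F(x)$ that start in the domain of $F$ near the reference zero. For convex subdifferentials every order $q>1$ is known to force convergence in finite time. We find exactly which orders do so in the absence of a potential. They are $q>2$ in infinite-dimensional Hilbert spaces, $q\ge2$ in $\R^n$ with $n\ge2$, and $q>1$ for semialgebraic mappings on the latter spaces. Under strong $2$-subregularity, the worst settling time for a given modulus and initial speed grows linearly with $n$. We also extend the regularizing effect of Brezis, on bounded time intervals, to all semialgebraic maximal monotone mappings having a zero. An equilibrium of such a mapping is shown to be finite-time stable if and only if the mapping is strongly $q$-subregular there for some $q>1$.}

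\section{Introduction}

This paper is about the dynamical meaning of {\em higher-order metric subregularity}. Let $F\colon X\tto X$ be a maximal monotone mapping on a real Hilbert space, let $S:=F^{-1}(0)$, and let $\ox\in S$. Given $q>0$, the mapping $F$ is {\em $q$-subregular} at $(\ox,0)$ if there are $\kappa,\gamma>0$ such that
\begin{equation}\label{sub}
d(x;S)\le\kappa\|v\|^q\;\mbox{ for all }\;(x,v)\in\gph F\;\mbox{ with }\;x\in\B(\ox,\gamma).
\end{equation}
It is {\em strongly $q$-subregular} if \eqref{sub} holds with $\|x-\ox\|$ on the left-hand side. Since $S$ is convex, this amounts to \eqref{sub} together with $S=\{\ox\}$. We ask when these properties force the solutions of
\begin{equation}\label{flow}
\dot x(t)\in-F\big(x(t)\big),\quad x(0)=x_0\in\dom F,
\end{equation}
to reach $S$ in finite time.

A systematic study of the orders $q>1$ was undertaken by Mordukhovich and Ouyang \cite{mo}. They related $q$-subregularity of a subdifferential $\partial f$ to the growth of $f$ of order $1+1/q$, which extends the results of \cite{ag,dmn} for $q=1$. They also proved stability of strong $q$-subregularity under Lipschitzian perturbations and applied it to quasi-Newton methods. For convex $f$, their growth estimate shows that the distance $d(t)$ from $x(t)$ to $S$ satisfies $\dot d\le-c\,d^{1/q}$, and so it vanishes in finite time whenever $q>1$. Similar conclusions are drawn from the \L ojasiewicz inequality in \cite{bdl,hm}. All these arguments need a potential, which is not available for saddle-point problems, games, and most variational inequalities.

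For general monotone mappings, subregularity has been used mainly in schemes that supply their own dissipation. These include the proximal point method \cite{lev,lm,luque}, where orders $q>1$ already appear in Luque's work, and the Yosida-regularized dynamics recently analyzed in \cite{inert}. The flow \eqref{flow} behaves differently. Rotation of the plane by a right angle is strongly $1$-subregular, while its trajectories are circles. Accordingly, the classical conditions of Pazy \cite{pazy} and of Nevanlinna and Reich \cite{nr} for strong convergence concern the component of $v$ along the direction from $S$ to $x$; see the survey \cite{ps}. Finite-time stability in control theory is usually verified by a Lyapunov function or by homogeneity \cite{bb1,bb2}. In contrast, \eqref{sub} restricts only the {\em size} of $v$.

We show that for $q>1$ the size does control the direction. The table below lists {\em all} orders $q$ for which $q$-subregularity at $(\ox,0)$ guarantees that every solution of \eqref{flow} starting near $\ox$ reaches $S$ in finite time.
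\begin{center}
\begin{tabular}{l|c|l}
class of maximal monotone mappings&orders&results\\\hline
all mappings on $X$, $\dim X=\infty$&$q>2$&Theorem~\ref{decay}, Example~\ref{cascade}\\
all mappings on $\R^n$, $n\ge2$&$q\ge2$&Theorem~\ref{critical}, Example~\ref{planar}\\
semialgebraic mappings on $\R^n$, $n\ge2$&$q>1$&Theorem~\ref{tame}, the rotation above
\end{tabular}
\end{center}
In the last class we obtain a characterization. An equilibrium is finite-time stable exactly when $F$ is strongly $q$-subregular there for some $q>1$, and this can be read off from the graphical derivative at the equilibrium alone.\vspace*{0.05in}

The material is arranged as follows. Section~2 collects the needed facts on monotone flows and semialgebraic sets. Section~3 characterizes $q$-subregularity for $q>1$ by a growth condition and derives from it a perturbation result and decay rates with optimal exponents. Section~4 settles the critical order $q=2$, where the answer depends on the dimension. Section~5 establishes the regularizing effect for semialgebraic mappings and applies it to finite-time stability. Section~6 lists some open questions.\vspace*{0.05in}

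Our notation follows \cite{mo,rw}. The symbol $\B(x,r)$ stands for the closed ball, $d(\cdot;\Omega)$ for the distance to $\Omega$, and $P$ for the projection onto $S$. We identify $\R^2$ with $\C$, write $\ii$ for the imaginary unit, and always use real inner products. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Monotone Flows and Semialgebraic Sets}

Throughout the paper $F$ is maximal monotone and $\ox\in S$. By \cite[Th\'eor\`eme~3.1]{brezis}, problem \eqref{flow} has a unique Lipschitzian solution on $[0,\infty)$, called a {\em trajectory}. It stays in $\dom F$, and its right derivative is $-v(t)$, where $v(t)$ is the least-norm element of $F(x(t))$. The function $v(\cdot)$ is right continuous. The {\em speed} $\|v(t)\|$ is nonincreasing, and so is the distance between any two trajectories.

In particular, $\|x(t)-p\|$ is nonincreasing for every $p\in S$. Hence, if $d(x(t);S)\to0$, then $x(t)$ converges in norm to some $x_\infty\in S$ and
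\begin{equation}\label{fejer}
\|x(t)-x_\infty\|\le2d\big(x(t);S\big),\quad t\ge0.
\end{equation}
Differentiating $\|x(t)-x(t+l)\|^2$ in $t$ also gives us
\begin{equation}\label{lag}
\int_0^\infty\big\la x(t)-x(t+l),v(t)-v(t+l)\big\ra\,dt\le\frac12\|v(0)\|^2l^2,\quad l\ge0.
\end{equation}

\begin{Definition}[\bf settling time and finite-time stability] The {\sc settling time} of $x_0\in\dom F$ is $T(x_0):=\inf\{t\ge0\,|\;x(t)\in S\}\in[0,\infty]$. The point $\ox$ is {\sc finite-time stable} if every trajectory starting sufficiently close to $\ox$ reaches $\ox$ in finite time.
\end{Definition}

Lyapunov stability of $\ox$ is automatic here. Note also that an example on $X$ yields one on any larger space $X\times Y$: take the product of $F$ with the normal cone mapping of $\{0\}\subset Y$.

A set is {\em semialgebraic} if it is a finite union of solution sets to finite systems of polynomial equations and inequalities. A mapping is semialgebraic if its graph is. We use the following standard facts; see \cite{bcr,vdd}.

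{\bf(S1)} Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic set-valued mapping has a semialgebraic selection on its domain.

{\bf(S2)} For a semialgebraic function $f(p,h)$ with $h\in\R$, the domain of $f(p,\cdot)$ splits into points and open intervals on which $f(p,\cdot)$ is constant or strictly monotone. The number of pieces is bounded independently of $p$.

{\bf(S3)} A positive semialgebraic function on $(0,\delta)$ is asymptotic to some $c\,h^a$ with $c>0$ as $h\downarrow0$.

The {\em graphical derivative} $DF(\ox|0)$ is the mapping whose graph consists of all pairs $(u,w)$ with
\begin{equation}\label{tan}
\liminf_{r\downarrow0}r^{-1}d\big((\ox+ru,rw);\gph F\big)=0.
\end{equation}
If $F$ is semialgebraic, then the lower limit in \eqref{tan} is a full limit by (S2).

\section{Growth Characterization of $q$-Subregularity}

We begin by showing that subregularity produces points of the graph that lie very close to $S$ and have almost prescribed values.

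\begin{Lemma}[\bf test points]\label{test} Let \eqref{sub} hold, let $p\in S$, and let $u$ be a unit normal to $S$ at $p$. Suppose that $\ve>0$ and $K\ge1$ satisfy $\|p-\ox\|+K\kappa\ve^q\le\gamma$. Then there is $(y,w)\in\gph F$ with
$$
\|y-p\|\le K\kappa\ve^q,\quad\|w\|\le\ve,\quad\la w,u\ra\ge(1-1/K)\ve.
$$
\end{Lemma}
{\bf Proof.} Put $\lambda:=K\kappa\ve^{q-1}$. Minty's theorem provides $(y,w)\in\gph F$ with $y+\lambda w=p+\lambda\ve u$. Since $\la y-p,w\ra\ge0$, we have $\|y-p\|^2+\lambda^2\|w\|^2\le\lambda^2\ve^2$. This gives the first two estimates and shows that $y\in\B(\ox,\gamma)$. The set $S$ lies in the halfspace $\la\cdot-p,u\ra\le0$, and so $\la y-p,u\ra\le d(y;S)\le\kappa\ve^q$. Thus $\la w,u\ra=\ve-\la y-p,u\ra/\lambda\ge\ve-\ve/K$. $\h$\vspace*{0.05in}

The next theorem is a counterpart of \cite[Theorem~3.4]{mo} for mappings without a potential.

\begin{Theorem}[\bf characterization of higher-order subregularity]\label{growth} For any $q>1$ the following are equivalent:

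{\bf(i)} $F$ is $q$-subregular at $(\ox,0)$.

{\bf(ii)} There are $M,\delta>0$ such that
\begin{equation}\label{gr}
d^q(x;S)\le M\|v\|\,\la v,x-Px\ra^{q-1}\;\mbox{ for all }\;(x,v)\in\gph F\;\mbox{ with }\;x\in\B(\ox,\delta).
\end{equation}
Moreover, \eqref{sub} implies \eqref{gr} with $M=4^{q+1}\kappa$ and $\delta=\gamma/2$.
\end{Theorem}
{\bf Proof.} Implication {\bf(ii)}$\Longrightarrow${\bf(i)} follows from the Cauchy--Schwarz inequality. Conversely, assume \eqref{sub} and take $(x,v)\in\gph F$ with $x\in\B(\ox,\gamma/2)$ and $d:=d(x;S)>0$. Put $p:=Px\in\B(\ox,\gamma/2)$ and $u:=(x-p)/d$, and define $\ve$ by
$$
\ve^{q-1}=\frac{d}{16\kappa\|v\|}.
$$
By \eqref{sub} we have $\ve\le\|v\|$, and hence $2\kappa\ve^q=\ve d/(8\|v\|)\le\gamma/2$. Take $(y,w)$ from Lemma~\ref{test} with $K=2$. The inequality $\la v-w,x-y\ra\ge0$ yields
$$
\la v,x-p\ra\ge\la w,x-p\ra-\|v-w\|\cdot\|y-p\|\ge\frac{\ve d}2-2\|v\|\frac{\ve d}{8\|v\|}=\frac{\ve d}4.
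$$
Raising this to the power $q-1$, we arrive at \eqref{gr}. $\h$\vspace*{0.05in}

Our first consequence complements \cite[Theorem~4.1]{mo} by allowing perturbations that are set-valued and far from Lipschitzian.

\begin{Corollary}[\bf strong subregularity under monotone perturbations]\label{pert} Let $F$ be strongly $q$-subregular at $(\ox,0)$ with $q>1$. Let $E\colon X\tto X$ be monotone and bounded around $\ox$ with $0\in E(\ox)$. Then $F+E$ is strongly $(q-1)$-subregular at $(\ox,0)$.
\end{Corollary}
{\bf Proof.} Take $x$ near $\ox$, $v\in F(x)$, and $e\in E(x)$. We may suppose that $\|v+e\|\le1$, so that $\|v\|\le C$. Then \eqref{gr} gives us $\|v+e\|\cdot\|x-\ox\|\ge\la v,x-\ox\ra\ge c\|x-\ox\|^{q/(q-1)}$, as required. $\h$

\begin{Theorem}[\bf decay of trajectories in Hilbert spaces]\label{decay} Let \eqref{sub} hold with $q>1$, and let $x_0\in\dom F\cap\B(\ox,\gamma/2)$ have speed $\sigma:=\|v(0)\|>0$. Then the trajectory converges in norm to some $x_\infty\in S$, and the following assertions hold:

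{\bf(i)} If $q<2$, then $\|x(t)-x_\infty\|=O\big(t^{-\frac{q-1}{2-q}}\big)$ as $t\to\infty$.

{\bf(ii)} If $q=2$, then $d(x(t);S)\le d(x_0;S)\exp\big(-t/(64\kappa\sigma)\big)$ for all $t\ge0$.

{\bf(iii)} If $q>2$, then $T(x_0)\le\frac{4(q-1)}{q-2}(16\kappa\sigma)^{\frac1{q-1}}d^{\frac{q-2}{q-1}}(x_0;S)$.
\end{Theorem}
{\bf Proof.} The trajectory stays in $\B(\ox,\gamma/2)$ and has speed at most $\sigma$. For $d(t):=d(x(t);S)$ we have $(d^2/2)'=-\la v,x-Px\ra$ almost everywhere. Therefore \eqref{gr} implies that
$$
\dot d\le-\frac14\Big(\frac d{16\kappa\sigma}\Big)^{\frac1{q-1}}\;\mbox{ a.e. on }\;\{t\,|\;d(t)>0\}.
$$
It remains to integrate this inequality and to use \eqref{fejer}. $\h$\vspace*{0.05in}

Both of our examples use one planar mapping, which switches a rotation off near the origin at the price of a bounded radial term. With $\rho=|z|$, let
$$
\Phi(z):=\big(a(\rho)+\ii b(\rho)\big)\frac z\rho,\quad a(\rho):=\min\{2(\rho-1)_+,6\},\quad b(\rho):=\min\{2(\rho-2)_+,\rho\},
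$$
and $\Phi(0):=0$. This mapping is Lipschitzian and piecewise smooth. In the polar frame, the quadratic form of its Jacobian is $a'\xi^2+(b'-b/\rho)\xi\eta+(a/\rho)\eta^2$. The middle coefficient vanishes outside of $[2,4]$, while on $(2,4)$ we have $(b'-b/\rho)^2=16/\rho^2\le16(\rho-1)/\rho=4a'a/\rho$. Thus $\Phi$ is monotone. Furthermore,
\begin{equation}\label{phi}
\begin{array}{c}
\Phi(z)=0\;\mbox{ if }\;|z|\le1,\qquad\Phi(z)=\ii z+6z/|z|\;\mbox{ if }\;|z|\ge4,\\[1ex]
|\Phi(z)|\le3|z|\;\mbox{ and }\;|\Phi(z)-\ii z|\le8\;\mbox{ for all }\;z.
\end{array}
\end{equation}

\begin{Example}[\bf optimality of the exponents in the plane]\label{planar} For every $q>1$ there is a maximal monotone mapping $F\colon\R^2\tto\R^2$ with $|x|\le6|v|^q$ on its graph such that:

{\bf(i)} No estimate $\la v,x\ra\ge c|x|^p$ with $p<q/(q-1)$ holds on $\gph F$ near the origin, and the order $q-1$ in Corollary~{\rm\ref{pert}} cannot be increased.

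{\bf(ii)} If $q<2$ and a positive function $\omega(t)\to0$ is given in advance, then every nonconstant trajectory satisfies $|x(t_j)|\ge\omega(t_j)\,t_j^{-\frac{q-1}{2-q}}$ along a sequence $t_j\to\infty$. In particular, it never reaches the origin.
\end{Example}

To construct $F$, take positive numbers $s_j$ with $s_1=1/2$, $s_{j+1}\le\min\{s_j/8,s_j^j\}$, and $s_{j+1}^{q-1}\le s_j^{q-1}/2$. Define
$$
G(v):=\sum_{j\ge1}s_j^q\,\Phi(v/s_j),\qquad F:=G^{-1}.
$$
The mapping $G$ is continuous and monotone, and so $F$ is maximal monotone. By \eqref{phi} we have $|G(v)|\le3|v|\sum_{s_j<|v|}s_j^{q-1}\le6|v|^q$. The norm $|G(v)|$ is a nondecreasing function of $|v|$. For $s_j/2\le|v|\le s_j$ we get
\begin{equation}\label{ann}
G(v)=\ii\,\Omega_jv+\alpha_j\frac v{|v|},\quad\Omega_j:=\sum_{l>j}s_l^{q-1}\ge s_{j+1}^{q-1},\quad\alpha_j:=6\sum_{l>j}s_l^q\le12s_{j+1}^q.
\end{equation}

If $|v|=s_j$ and $x=G(v)$, then $|x|\ge s_js_{j+1}^{q-1}\ge s_{j+1}^{q-1+1/j}$ while $\la v,x\ra/|x|\le12s_{j+1}$. This proves the first part of {\bf(i)}. Let $E$ be the mapping whose graph is the complex conjugate of $\gph F$. It is monotone and locally bounded, and $E(x)$ contains the reflection of $v$ in the line $\R x$. Hence $d(0;(F+E)(x))\le24s_{j+1}$, which proves the second part.

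To verify {\bf(ii)}, denote by $R_j<R_j'$ the values of $|G(v)|$ at $|v|=s_j/2$ and $|v|=s_j$. As long as $R_j<|x(t)|<R_j'$, formula \eqref{ann} applies to $v(t)$, and so $|x(t)|^2$ decreases at a rate of at most $24s_js_{j+1}^q$. Since $R_j'^2-R_j^2=\frac34\Omega_j^2s_j^2$, crossing this annulus takes time at least $t_j:=s_js_{j+1}^{q-2}/32$. Thus for all large $j$ we have
$$
t_j^{\frac{q-1}{2-q}}|x(t_j)|\ge t_j^{\frac{q-1}{2-q}}R_j\ge\frac{s_j}2\Big(\frac{s_j}{32}\Big)^{\frac{q-1}{2-q}}.
$$
The last number does not depend on $s_{j+1}$. It remains to choose $s_{j+1}$ inductively so small that $t_j\ge j$ and that $\omega(t_j)$ is below this number.

\section{Metric 2-Subregularity in Finite and Infinite Dimensions}

Theorem~\ref{decay} gives only exponential decay for $q=2$, and Example~\ref{planar}(ii) does not reach this order. We now show that in $\R^n$ few of the dyadic annuli around the limit can be crossed slowly. The reason is that each slow crossing yields a direction that is correlated with the current velocity but almost orthogonal to typical later ones.

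\begin{Theorem}[\bf finite-time convergence at the critical order]\label{critical} Let $X=\R^n$, let \eqref{sub} hold with $q=2$, and let $x_0\in\dom F\cap\B(\ox,\gamma/2)$. Then $T(x_0)<\infty$. If in addition $S=\{\ox\}$, then
\begin{equation}\label{lin}
T(x_0)\le C\,n\,\kappa\,d\big(0;F(x_0)\big),
\end{equation}
where $C$ is an absolute constant.
\end{Theorem}
{\bf Proof.} Let $x_0\notin S$. By Theorem~\ref{decay} the trajectory converges to some $x_\infty\in\B(\ox,\gamma/2)$, which we take as the origin. We prove \eqref{lin} under the following assumption:
\begin{equation}\label{normal}
\mbox{whenever }x(t)\ne0,\mbox{ there is a unit normal }u\mbox{ to }S\mbox{ at }0\mbox{ with }\la u,x(t)\ra\ge\|x(t)\|/3.
\end{equation}
This suffices for both assertions. Indeed, \eqref{normal} is obvious if $S$ is a singleton. In general, let $\mathcal T$ be the tangent cone to $S$ at $0$. The functions $d(\cdot;S/r)$ decrease to $d(\cdot;\mathcal T)$ as $r\downarrow0$, uniformly on the unit sphere. Hence \eqref{fejer} gives $d(x(t);\mathcal T)\ge\|x(t)\|/3$ for large $t$. The direction from the projection of $x(t)$ onto $\mathcal T$ to $x(t)$ then satisfies \eqref{normal}, and we can restart the trajectory at a later time.

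Put $\sigma:=\|v(0)\|$. Dividing $x$, $v$, and $t$ by $\kappa\sigma^2$, $\sigma$, and $\kappa\sigma$, respectively, we may assume that $\kappa=\sigma=1$. Then $\|x_0\|\le\min\{2,\gamma\}$ by \eqref{sub} and \eqref{fejer}. For $j\ge0$ denote
$$
r_j:=2^{-j}\|x_0\|,\qquad I_j:=\big\{t\,\big|\;r_{j+1}<\|x(t)\|\le r_j\big\},
$$
and let $\tau_j$ be the length of the interval $I_j$. Then $T(x_0)=\sum_j\tau_j$. Theorem~\ref{decay}(ii) and \eqref{fejer} show that $\tau_j\le64\ln4<90$. We claim that
\begin{equation}\label{count}
\#\{j\,|\;\tau_j\ge\delta\}\le Cn\ln^2(2/\delta)\;\mbox{ for all }\;\delta\in(0,1].
\end{equation}
Since $\sum_j\tau_j=\int_0^{90}\#\{j\,|\;\tau_j\ge\delta\}\,d\delta$, this claim implies \eqref{lin}.

Fix $\delta$ and put $\ve_j:=48r_j/\delta$ and $\beta:=2\delta/(72\cdot48^2)$. Choose a natural number $\nu\le C\ln(2/\delta)$ so large that
\begin{equation}\label{gap}
72\ve_j^3\le r_j^2/\delta\;\mbox{ and }\;72\ve_j^2\le r_j/2\;\mbox{ for all }\;j\ge\nu,\qquad580\cdot2^{-\nu}/\delta\le\beta/3.
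\end{equation}
Let $J$ be a finite set of indices $j\ge\nu$ with $\tau_j\ge\delta$ that are congruent modulo $\nu$. To get \eqref{count}, it is enough to show that $\#J\le Cn\ln(2/\delta)$.

{\em Step~1: test points.} Since $0\le\la v,x\ra$ and $\int_{I_j}\la v,x\ra\,dt\le r_j^2/2$, for $j\in J$ the inequality
\begin{equation}\label{good}
\la v(t),x(t)\ra\le r_j^2/\delta
\end{equation}
holds on at least half of $I_j$. Suppose that a time $t_j\in I_j$ satisfying \eqref{good} has been chosen. Take $u$ from \eqref{normal} at $t_j$ and apply Lemma~\ref{test} with $p=0$, $\ve=\ve_j$, and $K=72$, which is allowed by \eqref{gap}. We obtain $(y_j,w_j)\in\gph F$ with $\|y_j\|\le72\ve_j^2$, $\|w_j\|\le\ve_j$, and $\|w_j-\ve_ju\|^2\le2\ve_j^2/K=\ve_j^2/36$. Consequently,
$$
\la w_j,x(t_j)\ra\ge\ve_j\|x(t_j)\|/6\ge4r_j^2/\delta.
$$
Monotonicity tells us that
\begin{equation}\label{mon}
\la v(t),y_j\ra\le\la v(t),x(t)\ra-\la w_j,x(t)\ra+72\ve_j^3\;\mbox{ for all }\;t\ge0.
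\end{equation}
At $t=t_j$ the right-hand side is at most $-2r_j^2/\delta$. The vector $z_j:=y_j/(72\ve_j^2)$ therefore satisfies
\begin{equation}\label{diag}
\|z_j\|\le1\;\mbox{ and }\;|\la v(t_j),z_j\ra|\ge\beta.
\end{equation}

{\em Step~2: later velocities.} Let $k\in J$ with $k>j$. By \eqref{mon}, the mean value over $I_k$ of the positive part of $\la v,z_j\ra$ does not exceed
$$
\frac{r_k^2/\delta+\ve_jr_k}{72\ve_j^2}+\ve_j\le\delta2^{j-k}+\ve_j.
$$
Since $v=-\dot x$, the mean value of $v$ over $I_k$ has norm at most $2r_k/\delta\le\ve_j$. Using $|f|=2f_+-f$, we see that the mean value of $|\la v,z_j\ra|$ over $I_k$ is at most $2\delta2^{j-k}+3\ve_j$. The sum of these bounds over $j\in J$ with $j<k$ is at most $580\cdot2^{-\nu}/\delta\le\beta/3$. By Markov's inequality we can thus choose the times $t_k\in I_k$, in increasing order of $k\in J$, so that both \eqref{good} and
\begin{equation}\label{row}
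\sum_{j\in J,\;j<k}|\la v(t_k),z_j\ra|\le\beta
\end{equation}
are satisfied.

{\em Step~3: counting.} We use a determinant argument familiar from least squares estimation; cf.\ \cite{lw}. Let $V_k:=\beta^2I+\sum_{j\in J,\,j<k}z_jz_j^{\top}$. For $k\in J$ we have $\la V_kv(t_k),v(t_k)\ra\le2\beta^2$ by \eqref{row}. Then \eqref{diag} and the Cauchy--Schwarz inequality give $\la V_k^{-1}z_k,z_k\ra\ge1/2$, and so $\det(V_k+z_kz_k^\top)\ge\frac32\det V_k$. Estimating the final determinant through the trace, we get
$$
(3/2)^{\#J}\le\Big(1+\frac{\#J}{n\beta^2}\Big)^n.
$$
Thus $s:=\#J/n$ satisfies $(3/2)^s\le1+s/\beta^2$. This yields $s\le C\ln(2/\delta)$ and completes the proof. $\h$\vspace*{0.05in}

The dependence on the dimension is genuine. In the next example the trajectory keeps passing its speed on to faster and smaller rotations in new coordinate planes.

\begin{Example}[\bf dependence on the dimension]\label{cascade} There is an absolute constant $\kappa$ for which the following hold:

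{\bf(i)} Some maximal monotone mapping on $\ell^2$ with $\|x\|\le\kappa\|v\|^2$ on its graph has a trajectory with $\|v(t)\|\ge\sqrt3$ and $\|x(t)\|\ge c\,e^{-Ct}$ for all $t\ge0$.

{\bf(ii)} For each $N>8$, some maximal monotone mapping on $\R^{2N}$ with $\|x\|\le\kappa\|v\|^2$ on its graph has a trajectory with $\|v(0)\|\le2$ and $T(x_0)\ge N-8$.
\end{Example}

To verify {\bf(i)}, let $g(\xi):=\sin^2(\pi\xi/8)$ on $[0,8]$ and $g:=0$ elsewhere. Both $g$ and $g'$ are Lipschitzian and are nondecreasing on $(-\infty,2]$. Moreover, $\sum_{j\ge1}g^2(j-t)=3$ for all $t\ge0$. Hence the numbers $p_j(t):=(gg')(j-t)$ sum to zero. They are nonnegative for $j\le t+4$ and nonpositive for larger $j$, and so
\begin{equation}\label{abel}
\sum_{j\ge1}p_j(t)\,b_j\ge0\;\mbox{ for every nonincreasing sequence }\;\{b_j\}.
\end{equation}
Given a large integer $m$, define the curves $x(\cdot)$ and $v(\cdot)=-\dot x(\cdot)$ in $\ell^2(\N;\C)$ by
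$$
x_j(t):=m^{-j}g(j-t)\,e^{\ii m^jt},\qquad v_j(t)=\big(m^{-j}g'(j-t)-\ii g(j-t)\big)e^{\ii m^jt},\quad j\ge1.
$$
Clearly $3\le\|v(t)\|^2\le4$ and $c\,m^{-t}\le\|x(t)\|<1$, where $c$ depends on $m$.

First we check that the set $\Gamma:=\{(x(t),v(t))\,|\;t\ge0\}$ is monotone. Take $0\le t<s$, put $l:=s-t$, and let $k$ be the integer with $k-t\in(\frac12,\frac32]$. Direct calculation gives
$$
\la x(t)-x(s),v(t)-v(s)\ra=\sum_j\big(m^{-2j}\Delta_j+c_j\beta_j\big),
$$
where $\beta_j:=m^{-2j}(1-\cos m^jl)$ and
\begin{align*}
\Delta_j&:=\big(g(j-t)-g(j-s)\big)\big(g'(j-t)-g'(j-s)\big),\\
c_j&:=g(j-t)g'(j-s)+g'(j-t)g(j-s)=p_j(t)+p_j(s)-\Delta_j.
\end{align*}
The sequence $\{\beta_j\}$ is nonincreasing because $|\sin m\phi|\le m|\sin\phi|$. For $j\le k$ we have $c_j\ge0$ and $\Delta_j\ge0$. Also $|\Delta_j|\le\min\{l,1\}^2$ for all $j$. Since $g'$ and $g''$ are positive on $[\frac14,\frac32]$, we have $\Delta_k\ge c_0\min\{l,1\}^2$ with an absolute constant $c_0>0$. Replacing $\beta_j$ by $b_j:=\beta_{\max\{j,k+1\}}$ does not increase the sum, and then \eqref{abel} yields
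$$
\la x(t)-x(s),v(t)-v(s)\ra\ge\sum_j\Delta_j(m^{-2j}-b_j)\ge\min\{l,1\}^2m^{-2k}\Big(\frac{c_0}2-\frac1{m^2-1}\Big).
$$
Here we used that $b_j\le m^{-2j}/2$ for $j\le k$ and that $|m^{-2j}-b_j|\le m^{-2j}$ for $j>k$. Similarly,
$$
\la x(t),v(t)\ra=\sum_jm^{-2j}p_j(t)\ge m^{-2k}\Big(\min_{[1/2,3/2]}gg'-\frac1{m^2-1}\Big).
$$
Fix $m$ so large that both expressions in the large parentheses are positive. Then $\Gamma$ is monotone and $\la x(t),v(t)\ra\ge c_*m^{-2k}$ for some $c_*>0$.

Next we add to $\Gamma$ a piece of graph that enforces subregularity. For $\ve\in(0,1/3)$ define a continuous monotone mapping $G$ on $\ell^2(\N;\C)$ by $G_j(w):=\ve m^{-2j}\Phi(m^jw_j/\ve)$. By \eqref{phi}, the component $G_j(w)$ vanishes if $|w_j|\le\ve m^{-j}$, and it always satisfies $|G_j(w)|\le3m^{-j}|w_j|$. Hence $\|G(w)\|\le3\|w\|^2/\ve$. Write
$$
G_j(w)=\ii m^{-j}w_j+D_j,\qquad x_j(t)=\ii m^{-j}v_j(t)+e_j.
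$$
Then $|D_j|\le8\ve m^{-2j}$ and $|e_j|\le m^{-2j}$, while $e_j=v_j(t)=0$ for $j\le k-2$. The skew terms do not contribute to the inner products below. In particular, $\la e,v(t)\ra=\la x(t),v(t)\ra$ and $\la D,w\ra=\la G(w),w\ra\ge0$. For $\|w\|\le\ve$ it follows that
$$
\la x(t)-G(w),v(t)-w\ra=\la e-D,v(t)-w\ra\ge c_*m^{-2k}-17\ve\sum_{j\ge k-1}m^{-2j}.
$$
Fix $\ve$ so small that the right-hand side is nonnegative; this choice does not depend on $k$.

Now extend the monotone set $\Gamma\cup\{(G(w),w)\,|\;\|w\|\le\ve\}$ to the graph of a maximal monotone mapping, and add to it the normal cone mapping of the unit ball. The sum $F$ is maximal monotone, since the origin belongs to the first domain and to the interior of the second. Its graph contains the above set, and so $x(\cdot)$ is a trajectory. Let $(x,v)\in\gph F$. If $\|v\|<\ve$, then monotonicity against the points $(G(w),w)$ with $w\to v$ forces $x=G(v)$. Otherwise $\|x\|\le1\le\|v\|^2/\ve^2$. This proves {\bf(i)} with $\kappa=\ve^{-2}$.

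For $t\le N-8$ the curves involve only the first $N$ coordinates. Performing the same construction in $\C^N$ with this part of $\Gamma$ proves {\bf(ii)}.

\section{Applications to Semialgebraic Flows}

In this section $X=\R^n$ and $F$ is semialgebraic. Brezis \cite{brezis71} discovered that the speed of a convex subgradient flow is at most $\|x_0-\ox\|/t$. B\'enilan and Crandall \cite{bc} obtained an estimate of this type for operators that are homogeneous of a degree different from one. We prove that neither a potential nor homogeneity is needed for semialgebraic mappings.

\begin{Theorem}[\bf regularizing effect]\label{smooth} Let $F\colon\R^n\tto\R^n$ be semialgebraic and maximal monotone, and let $\ox\in S$. Then there is $C=C(F,\ox)$ such that every trajectory satisfies
\begin{equation}\label{reg}
\|v(t)\|\le\frac Ct\,\|x_0-\ox\|\;\mbox{ for all }\;t\in(0,1].
\end{equation}
\end{Theorem}

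As in \cite{bc}, the idea is to compare motions on slightly different time scales. Trajectories are not semialgebraic, and so we compare finite configurations in the graph instead. Let $\ox=0$, put $\theta:=1/(512n(n+1)^2)$, and write $Q(z):=\la x,v\ra$ for $z=(x,v)$.

\begin{Definition}[\bf vortices]\label{vortex} Given $r,\sigma,h>0$, a {\sc vortex} of type $(r,\sigma,h)$ is a quadruple $Z$ of points $z_i=(x_i,v_i)\in\gph F$ such that, for all $i,j\in\{1,2,3,4\}$,
$$
\|x_i\|\le r,\quad\|v_i\|\le\sigma,\quad\|x_i-x_j\|\le4\sigma h,\quad\mbox{and}\quad|\la x_1-x_2,v_3-v_4\ra|\ge\theta\sigma^2h.
$$
Its {\sc dissipation} is $e:=\sum_{i<j}Q(z_i-z_j)\ge0$, and its {\sc lifetime} is $\sigma^2h^2/e\in(0,\infty]$. Its {\sc center} is $(a,b):=\frac14\sum_iz_i$, and its {\sc shape} is $s=(\xi,\eta):=\big(\frac{x_3-x_4}{\sigma h},\frac{v_3-v_4}\sigma\big)$. We denote by $\tau(r,\sigma,h)$ the supremum of the lifetimes of all vortices of this type, with $\tau:=0$ if there are none.
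\end{Definition}

Note that $\|s\|\le5$. The first lemma uses only monotonicity.

\begin{Lemma}[\bf vortices on neighboring time scales]\label{chain} Let $Z(h)$ be a vortex of type $(r(h),\sigma(h),h)$ for each $h\in[H,2H]$, where $0<\sigma_0\le\sigma(h)\le A\sigma_0$. Suppose that the total variations of $a$, $b$, and $s$ on $[H,2H]$ do not exceed $\ell$, $A\sigma_0$, and $\theta/144$, respectively. Then one of these vortices has lifetime at most $C(H+\ell/\sigma_0)$, where $C$ depends only on $A$ and $n$.
\end{Lemma}
{\bf Proof.} Take $h<h'$ in $[H,2H]$ and mark the data of $Z(h')$ by primes. Put $\xi_0:=(x_1-x_2)/(\sigma h)$ and $\eta_0:=(v_1-v_2)/\sigma$, so that $\|\xi_0\|\le4$, $\|\eta_0\|\le2$, and $|\la\xi_0,\eta\ra|\ge\theta$. Expanding the quadratic form $Q$ gives us
$$
\sigma\sigma'\big(h\la\xi_0,\eta'\ra+h'\la\xi',\eta_0\ra\big)=Q(z_1-z_4')+Q(z_2-z_3')-Q(z_1-z_3')-Q(z_2-z_4').
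$$
All the numbers $Q(z_i-z_j')$ are nonnegative, and therefore
$$
\sigma\sigma'\big|h\la\xi_0,\eta'\ra+h'\la\xi',\eta_0\ra\big|\le\sum_{i,j}Q(z_i-z_j')=16\la a-a',b-b'\ra+e+e'.
$$
Comparing $Z(h)$ with itself in the same way, we get $\sigma^2h|\la\xi_0,\eta\ra+\la\xi,\eta_0\ra|\le2e$. Insert these two bounds into the identity
\begin{align*}
(h'-h)\la\xi_0,\eta\ra={}&h'\big(\la\xi_0,\eta\ra+\la\xi,\eta_0\ra\big)-\big(h\la\xi_0,\eta'\ra+h'\la\xi',\eta_0\ra\big)\\
&+h\la\xi_0,\eta'-\eta\ra+h'\la\xi'-\xi,\eta_0\ra.
\end{align*}
This leads us to the estimate
\begin{equation}\label{two}
\theta(h'-h)\le\sigma_0^{-2}\big(6\max\{e,e'\}+16\|a-a'\|\cdot\|b-b'\|\big)+12H\|s-s'\|.
\end{equation}

Divide $[H,2H]$ into $M:=1+\lfloor576A\ell/(\theta\sigma_0H)\rfloor$ equal parts. The increment of each of $a$, $b$, $s$ exceeds $3/M$ times the bound on its variation on fewer than $M/3$ parts. So on some part $[h,h']$ none of the three does, and there \eqref{two} gives
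$$
\frac{\theta H}M\le\frac{6\max\{e,e'\}}{\sigma_0^2}+\frac{144A\ell}{\sigma_0M^2}+\frac{\theta H}{4M}\le\frac{6\max\{e,e'\}}{\sigma_0^2}+\frac{\theta H}{2M}.
$$
Hence $Z(h)$ or $Z(h')$ has lifetime at most $48A^2HM/\theta$, which proves the lemma. $\h$

\begin{Lemma}[\bf summability of lifetimes]\label{sum} There are $h_*,C>0$ such that
$$
\sum_{j\ge0}\tau\big(r,\sigma,2^{-j}r/\sigma\big)\le Cr/\sigma\;\mbox{ whenever }\;r/\sigma\le h_*.
$$
\end{Lemma}
{\bf Proof.} We first bound a single term. Let $\psi(h)$ be the infimum of $re/(\sigma^3h^2)$ over all $r,\sigma$ with $\sigma h\le r$ and all vortices of type $(r,\sigma,h)$. By (S1) and (S2), it has a limit in $[0,\infty]$ as $h\downarrow0$. Suppose that this limit is zero. Then (S1) provides semialgebraic $r(h)$, $\sigma(h)$, and $Z(h)$ with $\sigma h\le r$ and $re/(\sigma^3h^2)\to0$.

By (S3), the functions $r$ and $\sigma$ vary by at most a fixed factor on $[H,2H]$ for small $H$. By (S2), all coordinates of $a$, $b$, and $s$ are monotone near zero. Thus the variations of $a$ and $b$ on $[H,2H]$ are at most $Cr(H)$ and $C\sigma(H)$, while that of the bounded function $s$ tends to zero with $H$. For every small $H$, Lemma~\ref{chain} now gives some $h\in[H,2H]$ with $\sigma^2h^2/e\le C(h+r/\sigma)\le2Cr/\sigma$. This is a contradiction. So the limit is positive, and there are $h_*,C_0>0$ with
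\begin{equation}\label{sup}
\tau(r,\sigma,h)\le C_0r/\sigma\;\mbox{ whenever }\;h\le r/\sigma\le h_*.
\end{equation}

On the part of this region where $\tau>0$, select semialgebraically a vortex $Z(r,\sigma,h)$ of lifetime at least $\tau/2$. Fix $r$ and $\sigma$; all the bounds below are independent of them. By (S2), removing a bounded number of points from $(0,r/\sigma]$ leaves open intervals of two kinds. On those of the first kind $\tau\equiv0$. On those of the second kind $\tau>0$, and $\tau$ and all coordinates of $a$, $b$, $s$ are monotone in $h$. Summed over the latter intervals, the variations of $a$, $b$, and $s$ are at most $Cr$, $C\sigma$, and $C$.

Put $h_j:=2^{-j}r/\sigma$ and $B_j:=[h_{j+1},h_j]$. Call $B_j$ {\em regular} if it lies in an interval of the first kind, or if it lies in one of the second kind and $s$ has variation at most $\theta/144$ on $B_j$. The number of the remaining blocks is bounded. For a regular block, let $\ell_j$ be the variation of $a$ on it, with $\ell_j:=0$ in the first case. Then $\sum\ell_j\le Cr$, and Lemma~\ref{chain} yields
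$$
\min_{h\in B_j}\tau(r,\sigma,h)\le C(h_j+\ell_j/\sigma).
$$
If $B_{j-1}$ and $B_j$ are both regular, then $\tau$ is monotone on their union, and so $\tau(r,\sigma,h_j)$ equals its minimum over one of the two blocks. These indices $j$ contribute at most $Cr/\sigma$ to the sum. The other indices are bounded in number and are covered by \eqref{sup}. $\h$\vspace*{0.05in}

\noindent{\bf Proof of Theorem~\ref{smooth}.} The main step is the following claim:
\begin{equation}\label{half}
\|x_0\|\le r/8,\;\;\|v(0)\|\le\sigma,\;\;r/\sigma\le h_*\quad\Longrightarrow\quad\|v(t)\|\le\sigma/2\;\mbox{ for some }\;t\le C_1r/\sigma.
\end{equation}
To verify it, put $h_j:=2^{-j}r/\sigma$, $\tau_j:=\tau(r,\sigma,h_j)$, and $z(t):=(x(t),v(t))$.

{\em Step~1: choice of the time.} Consider the nonnegative function
$$
W(t):=\sum_{j\ge0}\frac{\tau_j}{\sigma^2h_j^3}\int_{\{t'\ge0,\;|t'-t|\le4h_j\}}Q\big(z(t)-z(t')\big)\,dt'.
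$$
By \eqref{lag} and Lemma~\ref{sum} we have $\int_0^\infty W\le\frac{64}3\sum_j\tau_j\le Cr/\sigma$. Put $\mu:=\theta/96$, and let $t$ maximize $\int_0^tW-\mu t$ over $[0,\infty)$. Then $t\le C_1r/\sigma$ and
\begin{equation}\label{sun}
\int_t^{t+l}W\le\mu l\;\mbox{ for all }\;l>0.
\end{equation}

{\em Step~2: averaged velocities.} Let $\pi_j$ be the law of $t+\zeta+\zeta'$, where $\zeta$ and $\zeta'$ are independent and uniform on $[0,h_j]$. It is supported on $[t,t+2h_j]$ and has density at most $1/h_j$. Put $u_j:=\int v\,d\pi_j$. Fix $j\ge0$ and $k\ge\max\{j-1,0\}$. Take independent random times $t_1$ uniform on $[t,t+h_j]$, $t_2$ uniform on $[t+h_j,t+2h_j]$, $t_3$ with law $\pi_k$, and $t_4$ with law $\pi_j$. Since $v=-\dot x$, we have $\E(x(t_1)-x(t_2))=h_ju_j$. Therefore $\|u_0\|\le\sigma/4$ and
$$
\E\la x(t_1)-x(t_2),v(t_3)-v(t_4)\ra=h_j\la u_j,u_k-u_j\ra.
$$

All four times lie in $[t,t+4h_j]$, and so the points $z(t_i)$ satisfy the first three requirements of Definition~\ref{vortex} with $h=h_j$. Let $e:=\sum_{i<i'}Q(z(t_i)-z(t_{i'}))$. If the fourth requirement also holds, then $\sigma^2h_j^2\le\tau_je$. The inner product above never exceeds $8\sigma^2h_j$ in absolute value, and thus in all cases
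$$
|\la x(t_1)-x(t_2),v(t_3)-v(t_4)\ra|\le\sigma^2h_j\Big(\theta+\frac{8\tau_je}{\sigma^2h_j^2}\Big).
$$
By \eqref{sun} we have $\E W(t_i)\le2\mu$ for each $i$. In each of the six pairs of times, at least one has density at most $1/h_j$. Integrating in that time first, we get $\tau_j\E e/(\sigma^2h_j^2)\le12\mu$. Consequently,
\begin{equation}\label{orth}
|\la u_j,u_k-u_j\ra|\le\vartheta:=2\theta\sigma^2\;\mbox{ for all }\;j,k\ge0\;\mbox{ with }\;k\ge j-1.
\end{equation}

{\em Step~3: use of the dimension.} It follows from \eqref{orth} that $\|u_j-u_{j+1}\|^2\le2\vartheta$ and that
$$
|\la u_j-u_{j'},u_k-u_{k'}\ra|\le4\vartheta\;\mbox{ whenever }\;j<j'\le k<k'.
$$
Put $j_0:=0$, and let $j_{i+1}$ be the first index $j>j_i$ with $\|u_j-u_{j_i}\|^2>4n\vartheta$, if there is one. This process makes at most $n$ steps. Otherwise $n+1$ successive increments in $\R^n$ would have a strictly diagonally dominant, hence nonsingular, Gram matrix. Thus
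$$
\|u_j-u_0\|\le(n+1)\big(2\sqrt{n\vartheta}+\sqrt{2\vartheta}\big)\le4(n+1)\sqrt{n\vartheta}=\sigma/4\;\mbox{ for all }\;j.
$$
Since $u_j\to v(t)$ by right continuity, we obtain $\|v(t)\|\le\sigma/2$, which proves \eqref{half}.

Finally, let $x_0\ne0$, $r:=8\|x_0\|$, and $\sigma\ge r/h_*$. Apply \eqref{half} successively with the speed bounds $2^k\sigma,\ldots,2\sigma$, where $2^k\sigma\ge\|v(0)\|$. We see that the speed is at most $\sigma$ from the time $C_1r/\sigma$ on. For $t\in(0,1]$, the choice $\sigma:=\max\{C_1,1/h_*\}\,r/t$ gives \eqref{reg}. $\h$\vspace*{0.05in}

Now we are ready to characterize finite-time stability.

\begin{Theorem}[\bf finite-time stability of semialgebraic monotone flows]\label{tame} Let $F\colon\R^n\tto\R^n$ be semialgebraic and maximal monotone, and let $\ox\in S$. If \eqref{sub} holds with some $q>1$, then $T(x_0)<\infty$ for all $x_0\in\dom F\cap\B(\ox,\gamma/2)$. Furthermore, the following are equivalent:

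{\bf(i)} $\ox$ is finite-time stable.

{\bf(ii)} $\dom DF(\ox|0)=\{0\}$.

{\bf(iii)} $F$ is strongly $q$-subregular at $(\ox,0)$ for some $q>1$.

\noindent For a given $q>1$, strong $q$-subregularity at $(\ox,0)$ holds if and only if there is $C>0$ such that every trajectory starting near $\ox$ reaches $\ox$ by the time $C\|x_0-\ox\|^{1-1/q}$.
\end{Theorem}
{\bf Proof.} Assume \eqref{sub} with $q>1$. By Theorem~\ref{decay} the trajectory converges to some $x_\infty\in S$. Put $r:=\|x(t)-x_\infty\|$. Using \eqref{fejer}, \eqref{sub}, and Theorem~\ref{smooth} at the point $x_\infty$, we get
$$
\|x(t+l)-x_\infty\|\le2\kappa(Cr/l)^q,\quad0<l\le1.
$$
Hence, once $r$ is small, the distance to $x_\infty$ is halved within the time $C(4\kappa)^{1/q}r^{1-1/q}$. Summing a geometric series shows that the remaining time is $O(r^{1-1/q})$. This proves the first assertion. If $S=\{\ox\}$, then $x_\infty=\ox$ and the constants do not depend on the trajectory. We thus obtain {\bf(iii)}$\Longrightarrow${\bf(i)} together with the claimed time bound. Conversely, this bound yields $\|x_0-\ox\|\le C\|v(0)\|\cdot\|x_0-\ox\|^{1-1/q}$, which is strong $q$-subregularity.

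From now on let $\ox=0$. To verify {\bf(ii)}$\Longrightarrow${\bf(iii)}, consider the semialgebraic function
$$
\varphi(r):=\min\big\{1,\;\inf\{\|v\|\,|\;(x,v)\in\gph F,\;\|x\|=r\}\big\}.
$$
If $\varphi(r)/r$ were bounded along a sequence $r\downarrow0$, compactness would produce a unit vector in $\dom DF(0|0)$. So $\varphi(r)/r\to\infty$. By (S3) there is $q>1$ with $\varphi(r)\ge c\,r^{1/q}$ for small $r$, which is {\bf(iii)}.

It remains to prove {\bf(i)}$\Longrightarrow${\bf(ii)}. Suppose that the set $U$ of unit vectors in the cone $\dom DF(0|0)$ is nonempty. Choose finitely many pairs $(u_i,w_i)\in\gph DF(0|0)$ such that the points $u_i\in U$ form a $\frac1{20}$-net of $U$. With $C$ from \eqref{reg}, put
$$
L:=1+\max_i\|w_i\|,\quad l:=1/(4L),\quad L':=\max\{L,2C/l\},
$$
and consider the set
$$
\Omega:=\big\{x\in\dom F\,\big|\;0<\|x\|\le r_0,\;d\big(0;F(x)\big)\le L'\|x\|\big\}.
$$
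Recall that \eqref{tan} holds with a full limit. Hence $\Omega$ contains points arbitrarily close to the origin. Moreover, if $r_0$ is small, then for each $r\le r_0$ there are $(x_i,v_i)\in\gph F$ with $\|x_i-ru_i\|\le r/40$ and $\|v_i\|\le Lr$. By compactness we can also ensure that $d(x/\|x\|;U)\le1/20$ for all $x\in\Omega$.

Take $x_0\in\Omega$ and put $r:=\|x_0\|$. Then $\|x_0-x_i\|\le r/8$ for some $i$. The trajectory starting at $x_i$ moves by at most $Lrl=r/4$ during the time $l$, and the two trajectories stay within $r/8$ of each other. Thus $\|x(l)-x_0\|\le r/2$, and so $r/2\le\|x(l)\|\le r$. Now \eqref{reg} gives $\|v(l)\|\le Cr/l\le L'\|x(l)\|$, which means that $x(l)\in\Omega$. By induction $x(kl)\in\Omega$ for all $k\in\N$. The trajectory therefore never reaches the origin, which contradicts {\bf(i)} and completes the proof. $\h$

\section{Concluding Remarks}

We have shown that metric subregularity of any order $q>1$ forces the nearby trajectories of a maximal monotone mapping to converge, which subregularity of order one fails to do. The orders that guarantee convergence in finite time have been determined in Hilbert spaces, in $\R^n$, and for semialgebraic mappings. In the last class, strong subregularity of some higher order is equivalent to finite-time stability.

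Several questions remain open. We do not know whether the uniform bound \eqref{lin} holds for nonisolated solutions, or how the constant in \eqref{reg} depends on a polynomial description of $F$. It would also be interesting to learn which of the three thresholds persist for hypomonotone mappings and for accretive mappings in Banach spaces.

\small
\begin{thebibliography}{99}
\bibitem{ag} F. J. Arag\'on Artacho and M. H. Geoffroy, Metric subregularity of the convex subdifferential in Banach spaces, {\em J. Nonlinear Convex Anal.} {\bf15} (2014), 35--47.

\bibitem{bc} Ph. B\'enilan and M. G. Crandall, Regularizing effects of homogeneous evolution equations, in {\em Contributions to Analysis and Geometry}, Johns Hopkins University Press, Baltimore, 1981, 23--39.

\bibitem{bb1} S. P. Bhat and D. S. Bernstein, Finite-time stability of continuous autonomous systems, {\em SIAM J. Control Optim.} {\bf38} (2000), 751--766.

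\bibitem{bb2} S. P. Bhat and D. S. Bernstein, Geometric homogeneity with applications to finite-time stability, {\em Math. Control Signals Systems} {\bf17} (2005), 101--127.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{bdl} J. Bolte, A. Daniilidis and A. S. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, {\em SIAM J. Optim.} {\bf17} (2007), 1205--1223.

\bibitem{brezis71} H. Brezis, Propri\'et\'es r\'egularisantes de certains semi-groupes non lin\'eaires, {\em Israel J. Math.} {\bf9} (1971), 513--534.

\bibitem{brezis} H. Brezis, {\em Op\'erateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{inert} {\em Convergence rates of inertial dynamics under metric subregularity}, preprint, arXiv:2612.08217 (2026).

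\bibitem{vdd} L. van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, Cambridge, 1998.

\bibitem{dmn} D. Drusvyatskiy, B. S. Mordukhovich and T. T. A. Nghia, Second-order growth, tilt stability, and metric regularity of the subdifferential, {\em J. Convex Anal.} {\bf21} (2014), 1165--1192.

\bibitem{hm} D. Hauer and J. M. Maz\'on, Kurdyka--\L ojasiewicz--Simon inequality for gradient flows in metric spaces, {\em Trans. Amer. Math. Soc.} {\bf372} (2019), 4917--4976.

\bibitem{lw} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, {\em Ann. Statist.} {\bf10} (1982), 154--166.

\bibitem{lev} D. Leventhal, Metric subregularity and the proximal point method, {\em J. Math. Anal. Appl.} {\bf360} (2009), 681--688.

\bibitem{lm} G. Li and B. S. Mordukhovich, H\"older metric subregularity with applications to proximal point method, {\em SIAM J. Optim.} {\bf22} (2012), 1655--1684.

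\bibitem{luque} F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, {\em SIAM J. Control Optim.} {\bf22} (1984), 277--293.

\bibitem{mo} B. S. Mordukhovich and W. Ouyang, Higher-order metric subregularity and its applications, {\em J. Global Optim.} {\bf63} (2015), 777--795; arXiv:1507.04825.

\bibitem{nr} O. Nevanlinna and S. Reich, Strong convergence of contraction semigroups and of iterative methods for accretive operators in Banach spaces, {\em Israel J. Math.} {\bf32} (1979), 44--58.

\bibitem{pazy} A. Pazy, Strong convergence of semigroups of nonlinear contractions in Hilbert space, {\em J. Analyse Math.} {\bf34} (1978), 1--35.

\bibitem{ps} J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, {\em J. Convex Anal.} {\bf17} (2010), 1113--1163.

\bibitem{rw} R. T. Rockafellar and R. J-B. Wets, {\em Variational Analysis}, Springer, Berlin, 1998.
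\end{thebibliography}
\end{document}
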